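# Does squared error favor the true volatility in time-varying GARCH models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volatility models are often ranked by the average squared distance between squared returns and fitted variances (AMSE). The true conditional variance minimizes the expectation of this criterion. We ask whether it also wins on the observed sample. For a time-varying integrated GARCH process with intercept $\mu(\cdot)$ and weight $a(\cdot)$, it loses. Deleting the intercept lowers the AMSE by $\int\mu^2/a^2+o_P(1)$, and the Diebold–Mariano test rejects the true model in favor of the wrong one with probability tending to one. We find the intercept preferred by the AMSE at every level of persistence, and show that the failure extends to persistence within order $1/\log n$ of one. We then characterize the margins by which an arbitrary forecast can beat the truth with probability tending to one. A fixed positive margin is possible exactly when the GARCH coefficients satisfy $3a^2+2ab+b^2>1$ somewhere.

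**Keywords:** Diebold–Mariano test, Forecast comparison, Heavy tails, Integrated GARCH, Non-stationary, Volatility

## 1 Introduction

Volatility is not observed, so volatility models are usually judged against a proxy such as the squared return. Karmakar and Roy (2020) do this for their Bayesian time-varying ARCH, GARCH and integrated GARCH models (tvARCH, tvGARCH and tviGARCH). They rank fitted variances $h_1,\dots,h_n$ by
$$\mathrm{AMSE}(h)=\frac1n\sum_{i=1}^n(X_i^2-h_i)^2 .$$
In their tviGARCH simulations this number is so large that they report its logarithm. Their tables suggest a simple question: if the true model were entered in the comparison, would it win?

In expectation it would. Hansen and Lunde (2006) and Patton (2011) identified the loss functions whose expected values rank forecasts correctly under an unbiased proxy, and squared error is one of them. Observed differences in loss are then commonly tested as in Diebold and Mariano (1995).

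Heavy tails are known to make such comparisons noisy. Without a fourth moment, sample autocorrelations of squared GARCH returns have random limits (Mikosch and Stărică, 2000), and least squares volatility regressions can be inconsistent (Kim and Meddahi, 2020). Wang et al. (2021) bound the probability of a reversed ranking and construct robust proxies. The works closest to ours are Kim et al. (2021) and Frederiksen et al. (2026). They study tests of equal predictive ability with heavy-tailed loss differences, where normal critical values distort the size of the test.

The effect studied here is systematic. For iGARCH with constant coefficients, summing the recursion gives
$$a\sum_{i=1}^n(X_i^2-\sigma_i^2)=\sigma_{n+1}^2-\sigma_1^2-n\mu .$$
Since $\sigma_{n+1}^2$ is bounded in probability (Nelson, 1990), the forecast errors average to $-\mu/a$, although each has conditional mean zero. Fair games that are lost with probability tending to one go back to Feller (1945), and Kim and Park (2019) discuss the mean reversion of stationary martingale diffusions. We are not aware of earlier work on the consequences for ranking volatility models.

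We make two contributions. The first concerns competitors of GARCH form. We determine which intercept the AMSE prefers, uniformly up to and including the integrated boundary. At the boundary it prefers zero whatever the true intercept is, and this wrong ranking becomes statistically significant at every level.

The second concerns arbitrary forecasts. The truth can be beaten by a margin $m_n$, with probability tending to one, if and only if $nm_n$ is negligible compared with $\max_i\sigma_i^4$. This criterion needs no smoothness of the coefficients. It shows that finite variance does not protect the true model, and it settles the critical case at the fourth moment boundary.

Section 2 sets up the models and the criterion. Section 3 states the results, Section 4 applies them to the designs of Karmakar and Roy, and Section 5 concludes. The proofs are in Section 6, after the references.

## 2 Modeling

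### 2.1 tvARCH, tvGARCH and tviGARCH models

Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent $N(0,1)$ variables and $\mathcal F_i=\sigma(\zeta_1,\dots,\zeta_i)$. For a curve $f$ on $[0,1]$ write $f_i=f(i/n)$. We observe
$$X_i=\sigma_i\zeta_i,\qquad \sigma_{i+1}^2=\mu_i+a_iX_i^2+b_i\sigma_i^2,\qquad 1\le i\le n, \tag{2.1}$$
where $\sigma_1^2$ is nonrandom. This is the tvGARCH(1,1) model, with the curves evaluated one step earlier than usual to simplify indices. The case $b=0$ is tvARCH(1), and the case $a+b=1$ is tviGARCH(1,1).

**Assumptions (A).** There are constants $\rho\in(0,1)$, $\iota\in(0,1]$ and $L<\infty$ such that:

- **(A.1)** $\mu$ and $\sigma_1^2$ take values in $[\rho,1/\rho]$, and $a\ge\rho$, $b\ge0$, $a+b\le1$.
- **(A.2)** Each of $\mu,a,b$ satisfies $|f(u)-f(u')|\le L|u-u'|^\iota$.

The curves are fixed unless we say that they may depend on $n$. The constants $\rho,\iota,L$ are always fixed.

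### 2.2 Competing forecasts

A *candidate* is a triple of curves $(\nu,\alpha,\beta)$ satisfying the bound in (A.2), with $0\le\nu\le1/\rho$, $\alpha\ge\rho$, $\beta\ge0$ and $\alpha+\beta\le1$. Its fitted variances $h=h(\nu,\alpha,\beta)$ are
$$h_{i+1}=\nu_i+\alpha_iX_i^2+\beta_ih_i ,$$
with any nonrandom starting value in $[0,1/\rho]$. For integrated candidates we write $h(\nu,\alpha)=h(\nu,\alpha,1-\alpha)$. Thus $h(0,\alpha)$ is the exponentially weighted (RiskMetrics) forecast with a time-varying weight.

More generally, a *forecast* is any nonnegative sequence with $h_i$ measurable with respect to $\mathcal F_{i-1}$. It may depend on $n$ and on the true curves. Put $\varepsilon_i=X_i^2-\sigma_i^2$. The advantage of $h$ over the truth is
$$\Delta_n(h)=\mathrm{AMSE}(\sigma^2)-\mathrm{AMSE}(h)=\frac1n\sum_{i=1}^n(2d_i\varepsilon_i-d_i^2),\qquad d_i=h_i-\sigma_i^2. \tag{2.2}$$
The $i$th summand has conditional mean $-d_i^2\le0$.

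## 3 Large-sample properties

All integrals are over $[0,1]$.

### 3.1 tviGARCH model

**Theorem 1.** *Under (A.1)–(A.2), uniformly over integrated candidates,*
$$\mathrm{AMSE}(h(\nu,\alpha))=\mathrm{AMSE}(h(0,\alpha))+\int\frac{\nu^2}{\alpha^2}+o_P(1). \tag{3.1}$$
*If the true model is tviGARCH, then for every candidate intercept $\nu$,*
$$\Delta_n(h(\nu,a))\xrightarrow{P}\int\frac{\mu^2-\nu^2}{a^2},\qquad\text{whereas}\qquad \mathbb E\,\Delta_n(h(\nu,a))\to-\int\frac{(\mu-\nu)^2}{a^2}.$$

For $\nu=0$ the two limits are exact opposites. RiskMetrics wins on the sample by the amount that it loses in expectation.

Because (3.1) is uniform, it covers curves estimated from the same data, provided they are candidates with probability tending to one. In particular, minimizing the AMSE over integrated candidates gives an intercept that tends to zero in $L^2$, in probability.

Next let $D_i=(X_i^2-\sigma_i^2)^2-(X_i^2-h_i)^2$, with sample mean $\bar D=\Delta_n(h)$. The Diebold–Mariano statistic, with the variance estimator of Newey and West (1987), is
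$$T_n=\frac{\sqrt n\,\bar D}{\hat\omega_n},\qquad \hat\omega_n^2=\frac1n\sum_{i,j=1}^n\Big(1-\frac{|i-j|}{\ell}\Big)_+(D_i-\bar D)(D_j-\bar D).$$
Large positive values are read as evidence that $h$ is the better forecast.

**Theorem 2.** *Let the true model be tviGARCH and satisfy (A.1)–(A.2). Let $h=h(\nu,a)$ with $\int\nu^2/a^2<\int\mu^2/a^2$. If the integer bandwidth satisfies $\ell\to\infty$ and $\ell/n\to0$, then $T_n\to+\infty$ in probability.*

### 3.2 tvGARCH model

Exact integration is not needed for the reversal. Put $\delta=1-a-b$, and define
$$\psi(a)=\mathbb E\big[(1-a+a\zeta^2)\log(1-a+a\zeta^2)\big],\qquad \mu_n^*(u)=\mu(u)\Big\{1-n^{-\delta(u)/\psi(a(u))}\Big\}.$$
By Jensen's inequality, $\psi>0$ on $[\rho,1]$.

**Theorem 3.** *Assume (A.1)–(A.2), where the curves may depend on $n$. Uniformly over candidate intercepts $\nu$,*
$$\mathrm{AMSE}(h(\nu,a,b))-\mathrm{AMSE}(\sigma^2)=\int\frac{(\nu-\mu_n^*)^2-(\mu-\mu_n^*)^2}{(1-b)^2}+o_P(1).$$

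The AMSE therefore ranks intercepts by their distance from $\mu_n^*$. For fixed curves, $\mu_n^*\to\mu\,\mathbf 1\{a+b<1\}$. The transition occurs at $\delta=c/\log n$, where $\mu_n^*=\mu(1-e^{-c/\psi(a)})$. A model whose persistence is $1-n^{-r}$, for any $r>0$, suffers the full reversal.

### 3.3 General forecasts

**Definition.** A positive sequence $m_n$ is an *attainable margin* if there are forecasts $h=h^{(n)}$ with $\mathbb P(\Delta_n(h)\ge m_n)\to1$.

Let $M_n=\max_{i\le n}\sigma_i^2$.

**Theorem 4.** *Assume only (A.1), where the curves may depend on $n$. Then $m_n$ is attainable if and only if*
$$\frac{M_n^2}{nm_n}\to\infty\quad\text{in probability}.$$

To make this explicit, let $\kappa(u)\ge1$ be the unique positive root of $\mathbb E\{a(u)\zeta^2+b(u)\}^{\kappa}=1$. It is the tail index of $\sigma^2$ in the model frozen at $u$ (Kesten, 1973). Put $\kappa_*=\min_u\kappa(u)$. By convexity, $\kappa(u)<2$ exactly when $(3a^2+2ab+b^2)(u)>1$.

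**Theorem 5.** *Assume (A.1)–(A.2).*

*(i) If $\max_u(3a^2+2ab+b^2)(u)>1$, every constant margin is attainable. If this maximum is at most one, none is. The margin $n^r$ is attainable for $r<2/\kappa_*-1$ and is not attainable for $r>2/\kappa_*-1$.*

*(ii) For tviGARCH, $m_n$ is attainable if and only if $m_n=o(n)$. It is then attained by $h_i=(1-\lambda_n)\sigma_i^2$ with $\lambda_n=(m_n/n)^{1/2}$.*

The forecast in (ii) follows a tvGARCH recursion with curves $((1-\lambda_n)\mu,(1-\lambda_n)a,b)$. So a non-integrated tvGARCH model beats the true tviGARCH model by every margin that any forecast can attain.

The forecast used to prove Theorem 4 depends on the sample size. Constant margins can also be attained by a recursion that makes no further reference to $n$. For $\gamma\in(1/2,1)$ and $v>1$, put $V_1=v$ and
$$I_i=\mathbf 1\{\sigma_i^2\ge V_i^\gamma\},\qquad h_i=\sigma_i^2-\frac{I_iV_i}{\sigma_i^2},\qquad V_{i+1}=v+V_i\Big(\frac{X_i^2}{\sigma_i^2}\Big)^{I_i}. \tag{3.2}$$

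**Theorem 6.** *Assume (A.1)–(A.2) and $\kappa(1)<2$, and let $1/2<\gamma<1/\kappa(1)$. The forecast (3.2) is positive and satisfies*
$$\Delta_n(h)\ge 2v-\frac{v^{2-2\gamma}}{1-\mathbb E|\zeta|^{4-4\gamma}}-o_P(1).$$

The constant on the right tends to infinity with $v$. For constant coefficients, the threshold in Theorem 5(i) is therefore also the exact threshold for time-invariant forecasting rules.

## 4 Application to the simulation designs

The three designs in Section 5 of Karmakar and Roy (2020) satisfy (A.1)–(A.2), and they fall into three different regimes.

| Design | Relevant quantity | Conclusion as $n\to\infty$ |
|---|---|---|
| tvARCH | $\max 3a^2\approx0.45$ | No constant margin is attainable. |
| tvGARCH | $3a^2+2ab+b^2\approx1.30$ at $u=0.3$ | Given the true $a$ and $b$, intercepts are ranked correctly, but other forecasts attain every constant margin. |
| tviGARCH | $\int\mu^2/a^2\approx11.7$ | Deleting the true intercept improves the AMSE by this amount. |

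In the last design the AMSE of the truth is of order $n$, by Claim 2 below. The improvement is thus small in relative terms and vanishes on a logarithmic scale. By Theorem 2 it is nevertheless declared significant. These conclusions concern the criterion and do not imply that the estimators in that paper are inaccurate.

## 5 Discussion and Conclusion

A loss that ranks volatility forecasts correctly in expectation can rank them wrongly with probability tending to one. For squared error this happens to the intercept near integration. For general forecasts it happens by any fixed margin once the fourth moment boundary is crossed.

The predictive log-likelihood does not have this defect. Let $Q(h)=n^{-1}\sum(\log h_i+X_i^2/h_i)$ for a positive forecast $h$. Then $\exp[n\{Q(\sigma^2)-Q(h)\}/2]$ is a likelihood ratio, and Markov's inequality gives the classical bound $\mathbb P\{Q(\sigma^2)-Q(h)\ge m\}\le e^{-nm/2}$. This is a reason to prefer it when integrated models are under consideration.

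Our results are asymptotic and treat one lag with Gaussian innovations. Higher orders and realized variance proxies are natural next questions.

## References

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 579–612.

Diebold, F. X. and Mariano, R. S. (1995). Comparing predictive accuracy. *J. Bus. Econom. Statist.* 13, 253–263.

Dubins, L. E. and Savage, L. J. (1965). A Tchebycheff-like inequality for stochastic processes. *Proc. Natl. Acad. Sci. USA* 53, 274–275.

Feller, W. (1945). Note on the law of large numbers and "fair" games. *Ann. Math. Statist.* 16, 301–304.

Frederiksen, J. F., Matsui, M. and Pedersen, R. S. (2026). Heavy tails and predictive ability testing. arXiv:2605.16866.

Karmakar, S. and Roy, A. (2020). Bayesian modelling of time-varying conditional heteroscedasticity. arXiv:2009.06007.

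Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 207–248.

Kim, J. and Meddahi, N. (2020). Volatility regressions with fat tails. *J. Econometrics* 218, 690–713.

Kim, J., Meddahi, N. and Yamashita, M. (2021). Forecast comparison tests under fat-tails. Working paper, Toulouse School of Economics.

Kim, J. and Park, J. Y. (2019). Unit root, mean reversion and nonstationarity in financial time series. Working paper.

Mikosch, T. and Stărică, C. (2000). Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. *Ann. Statist.* 28, 1427–1451.

Nelson, D. B. (1990). Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory* 6, 318–334.

Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55, 703–708.

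Hansen, P. R. and Lunde, A. (2006). Consistent ranking of volatility models. *J. Econometrics* 131, 97–121.

Patton, A. J. (2011). Volatility forecast comparison using imperfect volatility proxies. *J. Econometrics* 160, 246–256.

Phillips, P. C. B. (1987). Time series regression with a unit root. *Econometrica* 55, 277–301.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Wang, W., An, R. and Zhu, Z. (2021). Volatility prediction comparison via robust volatility proxies: an empirical deviation perspective. arXiv:2110.01189.

## 6 Proof of Theorems

### 6.1 General proof strategy

Theorems 1 and 2 rest on summation by parts. Theorem 3 also needs a law of large numbers in which only the most recent intercepts, of order $\log n$ in number, contribute. For Theorem 4 we use a doubling strategy in one direction and a change of measure in the other.

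Throughout, $C$ denotes constants that do not depend on $n$, $i$ or the candidate. Put $A_i=a_i\zeta_i^2+b_i$, so that
$$\sigma_{i+1}^2=\mu_i+A_i\sigma_i^2,\qquad \mathbb EA_i\le1,\qquad \sigma_i^2\ge\rho .$$
Besides the usual maximal inequalities, we use two results on martingale differences $Y_i$ with conditional variances $s_i^2$. For $1\le r\le2$, von Bahr and Esseen (1965) give
$$\mathbb E\Big|\sum Y_i\Big|^r\le2\sum\mathbb E|Y_i|^r. \tag{6.1}$$
For $c_1,c_2>0$, Dubins and Savage (1965) give
$$\mathbb P\Big(\sum Y_i\ge c_1+c_2\sum s_i^2\Big)\le\frac1{1+c_1c_2}. \tag{6.2}$$
By localization, (6.2) only requires the conditional variances to be finite almost surely.

Define $H_1=1/\rho$ and $H_{i+1}=1/\rho+X_i^2+(1-\rho)H_i$. Then $H_i\ge1$, and $H_i$ dominates $\sigma_i^2$ and the fitted variance of every candidate. Set
$$r_i=n^{-\iota}+(1-\rho)^i,\qquad R_n=H_{n+1}+\sum_{i=1}^nr_iH_i .$$

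**Claim 1.** *Under (A.1), $H_{n+1}=O_P(1)$, $R_n=o_P(n)$ and $M_n=O_P(n)$.*

*Proof.* For $0<s<1$, strict concavity and compactness give
$$\mathbb EA_i^s\le\max_{\rho\le a\le1}\mathbb E(1-a+a\zeta^2)^s<1. \tag{6.3}$$
By subadditivity of $x\mapsto x^s$, first $\mathbb E\sigma_i^{2s}$ and then $\mathbb EH_i^s$ are bounded uniformly in $i$ and $n$. Hence $\mathbb ER_n^s\le Cn^{1-\iota s}$, which is $o(n^s)$ when $s>1/(1+\iota)$. Finally, $\sigma_i^2+\sum_{j=i}^n\mu_j$ is a nonnegative supermartingale, so $\mathbb P(M_n>x)\le(n+1)/(\rho x)$. ∎

**Claim 2.** *Under (A.1) and $a+b=1$, we have $\sum_{i\le n}H_i^2=O_P(n^2)$, and $n^{-2}\sum_{i\le n}\varepsilon_i^2$ is bounded away from zero in probability.*

*Proof.* Let $x\ge1/\rho$, and let $\tau$ be the first $i$ with $\sigma_i^2>x$. On $\{\tau>i\}$ we have $\sigma_{i+1}^2=c_0+c_1\zeta_i^2$, where $c_0\le2x$ and $0<c_1\le x$ are $\mathcal F_{i-1}$-measurable. The form of the $\chi_1^2$ density gives $\mathbb P(\zeta^2>t+z)\le e^{-z/2}\,\mathbb P(\zeta^2>t)$ for $t,z\ge0$. Therefore
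$$\mathbb P\big(\tau=i+1,\ \sigma_{i+1}^2>(2+z)x\big)\le e^{-z/2}\,\mathbb P(\tau=i+1).$$
Summing over $i$ and integrating yields, for $k\le n+1$,
$$\mathbb E\sigma_{\tau\wedge k}^2\le4x,\qquad \mathbb E\sigma_{\tau\wedge k}^4\le20x^2 .$$

Since $\mathbb E(\sigma_{i+1}^4\mid\mathcal F_{i-1})\ge(1+2\rho^2)\sigma_i^4$, it follows that
$$\mathbb E\sum_{i\le n}X_i^4\mathbf 1\{\tau>i\}=3\,\mathbb E\sum_{i\le n}\sigma_i^4\mathbf 1\{\tau>i\}\le30x^2/\rho^2 .$$
Taking $x$ to be a large multiple of $n$ and using Claim 1 gives $\sum X_i^4=O_P(n^2)$. Young's convolution inequality gives $\sum H_i^2\le C(n+\sum X_i^4)$, which proves the first assertion.

Since $\mathbb E(\sigma_{i+1}^2\mid\mathcal F_{i-1})\ge\sigma_i^2+\rho$, we also have $\rho\,\mathbb E(\tau\wedge n)\le4x$. With $x=\eta n$, this gives $\mathbb P(\tau>n)\le4\eta/\rho$. On $\{\tau\le n\}$ we have $\sum\varepsilon_i^2\ge\eta^2n^2(\zeta_\tau^2-1)^2$. Given this event, $\zeta_\tau$ is standard normal, because $\{\tau=i\}\in\mathcal F_{i-1}$. As $\eta>0$ is arbitrary, the second assertion follows. ∎

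We also need two deterministic facts. Call a sequence $w_i$ *slow with profile $W$* if $|w_i-W(i/n)|\le Cr_i$, where $W$ has supremum norm and $\iota$-Hölder constant at most $C$. Then $|w_i-w_{i-1}|\le Cr_i$. For $0\le z_i\le H_i$, summation by parts gives
$$\Big|\sum_{i=j}^kw_i(z_{i+1}-z_i)\Big|\le C\Big(H_j+H_{k+1}+\sum_{i=j}^kr_iH_i\Big). \tag{6.4}$$
For $j=1$ and $k=n$, the right side is at most $CR_n$.

Second, suppose that two candidates share $\alpha$ and $\beta$, and that their intercepts differ by $f$. The difference of their fitted variances is nonrandom and solves $d_{i+1}=f_i+\beta_id_i$. With $W=f/(1-\beta)$,
$$d_{i+1}-W_{i+1}=\beta_i(d_i-W_i)+O(n^{-\iota}).$$
Since $\beta\le1-\rho$, the sequence $d_i$ is slow with profile $f/(1-\beta)$.

### 6.2 Proof of Theorem 1

Write $h=h(\nu,\alpha)$, $h^0=h(0,\alpha)$ and $d=h-h^0$. Since $h^0_{i+1}-h^0_i=\alpha_i(X_i^2-h_i^0)$,
$$(X_i^2-h_i)^2-(X_i^2-h_i^0)^2=d_i^2-\frac{2d_i}{\alpha_i}(h^0_{i+1}-h^0_i). \tag{6.5}$$
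The sequence $d_i$ is slow with profile $\nu/\alpha$, so $n^{-1}\sum d_i^2=\int\nu^2/\alpha^2+O(n^{-\iota})$. The sequence $d_i/\alpha_i$ is also slow. By (6.4), the last terms in (6.5) have a sum bounded in absolute value by $CR_n=o_P(n)$. This bound does not depend on the candidate, which proves (3.1).

For tviGARCH data, $\sigma^2=h(\mu,a)$. Applying (3.1) to $(\mu,a)$ and to $(\nu,a)$ gives the limit in probability. Finally, $h(\nu,a)-\sigma^2$ is nonrandom and slow with profile $(\nu-\mu)/a$. Taking expectations in (2.2) gives the other limit. ∎

### 6.3 Proof of Theorem 2

Subtracting two instances of (6.5) gives $D_i=c_i+w_i(h^0_{i+1}-h^0_i)$, where $|c_i|\le C$ and $w_i$ is slow. Let $J$ range over the $n+\ell-1$ nonempty intersections of $\{1,\dots,n\}$ with a block of $\ell$ consecutive integers. Then
$$n\ell\,\hat\omega_n^2=\sum_J\Big\{\sum_{i\in J}(D_i-\bar D)\Big\}^2 .$$
Apply (6.4) on each $J$. Each of $H_2,\dots,H_n$ occurs at most twice as an endpoint term. The values $H_1$ and $H_{n+1}$ occur at most $\ell$ times each and are bounded by $CR_n$. Every index lies in $\ell$ windows, so $\sum_J(\sum_{i\in J}r_iH_i)^2\le\ell R_n^2$. Consequently
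$$\frac{\hat\omega_n^2}{n}\le C\Big\{\frac\ell n(1+\bar D^2)+\frac1{\ell n^2}\sum_{i\le n}H_i^2+\frac{R_n^2}{n^2}\Big\}.$$
By Theorem 1, $\bar D$ converges in probability to a positive constant. By Claims 1 and 2 the right side is $o_P(1)$. Hence $T_n\to+\infty$ in probability. ∎

### 6.4 Proof of Theorem 3

#### 6.4.1 A law of large numbers

The splitting of products by their length in the next proof is familiar from sums of random exponentials; see Ben Arous et al. (2005).

**Claim 3.** *For uniformly bounded nonrandom weights $w_i$,*
$$\frac1n\sum_{i=1}^nw_i\big\{\delta_i\sigma_i^2-\mu_n^*(i/n)\big\}=o_P(1).$$

*Proof.* Since $|\log(1-a+a\zeta^2)|\le|\log\zeta^2|$, the function $\psi$ is Lipschitz on $[\rho,1]$. Let $\psi_0>0$ be its minimum there. Fix $\eta\in(0,1/2)$, and put
$$K_i=\frac{\log n}{\psi(a_i)},\qquad k_i^\pm=\lceil(1\pm\eta)K_i\rceil,\qquad \bar k=\Big\lceil\frac{2\log n}{\psi_0}\Big\rceil .$$
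The indices $i\le\bar k$ are negligible because $\mathbb E\sigma_i^2\le i/\rho$. For $i>\bar k$, write
$$\delta_i\sigma_i^2=\delta_i\sum_{k=0}^{i-1}\mu_{i-1-k}\Pi_{i,k}=U_i+U_i'+U_i'',\qquad \Pi_{i,k}=A_{i-1}\cdots A_{i-k}.$$
Here $\mu_0$ stands for $\sigma_1^2$. The three parts collect the terms with $k<k_i^-$, with $k_i^-\le k<k_i^+$, and with $k\ge k_i^+$.

We have $A_j\le1-a_j+a_j\zeta_j^2$, so Taylor's formula gives $\mathbb EA_j^{1+t}\le1+t\psi(a_j)+Ct^2$ for $|t|\le1/2$. By (A.2), we can fix a small $t\in(0,1/2)$ such that, for large $n$ and $i-\bar k\le j<i$,
$$\mathbb EA_j^{1+t}\le e^{t(1+\eta)\psi(a_i)},\qquad \mathbb EA_j^{1-t}\le e^{-t(1-\eta/2)\psi(a_i)}.$$

*Bounding the short products.* For $k<k_i^-$ we get $\mathbb E\Pi_{i,k}^{1+t}\le n^{t(1-\eta^2)}$. The variables $U_i$ with indices in one residue class modulo $\bar k$ are independent. By Minkowski's inequality and (6.1),
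$$\Big\|\sum_iw_i(U_i-\mathbb EU_i)\Big\|_{1+t}\le C\bar k^2\,n^{\{1+t(1-\eta^2)\}/(1+t)}=o(n).$$

*Bounding the long products.* Note that $(1+\eta)(1-\eta/2)\ge1+\eta/4$. So the product of the first $k_i^+$ factors of $\Pi_{i,k}$ has $(1-t)$th moment at most $n^{-t(1+\eta/4)}$. By (6.3), the remaining factors give geometric decay in $k$. Subadditivity yields
$$\mathbb E\Big(\sum_iU_i''\Big)^{1-t}\le Cn^{1-t(1+\eta/4)}=o(n^{1-t}).$$
Thus $\sum U_i''=o_P(n)$.

*Computing the means.* For $k<\bar k$, (A.2) gives
$$\mathbb E(\mu_{i-1-k}\Pi_{i,k})=\mu_i(1-\delta_i)^k+O(\bar k^2n^{-\iota}).$$
We use two elementary bounds: $0\le z^p-z^q\le1-p/q$ for $z\in[0,1]$ and $0<p\le q$, and $|(1-\delta)^k-e^{-\delta k}|\le1/k$ for $\delta\in[0,1]$. Uniformly in $i$, they give
$$\mathbb EU_i=\mu_i\{1-(1-\delta_i)^{k_i^-}\}+o(1)=\mu_n^*(i/n)+O(\eta)+o(1),$$
$$\mathbb EU_i'=\mu_i\{(1-\delta_i)^{k_i^-}-(1-\delta_i)^{k_i^+}\}+o(1)=O(\eta)+o(1).$$
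The constants in $O(\eta)$ depend only on $\rho$. Apply Markov's inequality to $n^{-1}\sum U_i'$, let $n\to\infty$, and then let $\eta\to0$. ∎

#### 6.4.2 Expansion of the AMSE

Claim 3 with $w_i=1$ gives $n^{-1}\sum\delta_i\sigma_i^2=O_P(1)$. Replacing a slow sequence by its profile changes the average in Claim 3 by at most $CR_n/n$. The profiles form a totally bounded set in the supremum norm. A finite net therefore shows that Claim 3 holds uniformly over slow weights.

Let $d=h(\nu,a,b)-\sigma^2$. It is slow with profile $(\nu-\mu)/(1-b)$. By (2.1),
$$a_i\varepsilon_i=(\sigma_{i+1}^2-\sigma_i^2)+\delta_i\sigma_i^2-\mu_i .$$
Multiply by $d_i/a_i$ and sum. By (6.4) and Claim 3,
$$\frac1n\sum d_i\varepsilon_i=-\int\frac{(\nu-\mu)(\mu-\mu_n^*)}{a(1-b)}+o_P(1).$$
The passage from sums to integrals is valid because $\mu_n^*$ has $\iota$-Hölder constant $O(\log n)$. Since $1-b=a+\delta$ and $\delta\,n^{-\delta/\psi(a)}\le C/\log n$, we may replace $a(1-b)$ by $(1-b)^2$. By (2.2),
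$$-\Delta_n=\int\frac{(\nu-\mu)^2+2(\nu-\mu)(\mu-\mu_n^*)}{(1-b)^2}+o_P(1).$$
Completing the square proves the theorem. ∎

### 6.5 Proof of Theorem 4

Write $g=nm_n$, and call $2d_i\varepsilon_i-d_i^2$ the *gain* at time $i$. The margin is attainable when the total gain can be made at least $g$ with probability tending to one.

#### 6.5.1 Sufficiency

We use the classical doubling strategy. Fix an integer $k$ and a constant $K$. Since $\sigma_{i+1}^2\le(\rho^{-2}+1+\zeta_i^2)\sigma_i^2$, we have $M_n/M_{n-k}=O_P(1)$. So, with probability tending to one, there is a first time $\tau\le n-k$ with $\sigma_\tau^2>K\sqrt g$. Put
$$d_{\tau+j}=\frac{2^jg}{\sigma_{\tau+j}^2},\qquad j=0,\dots,k-1,$$
stopping after the first $j$ with $\zeta_{\tau+j}^2\ge2$. At all other times put $d_i=0$.

If such a $j$ occurs, then $\sum2d_i\varepsilon_i\ge2g\{2^j-(2^j-1)\}=2g$. Since $\sigma_{i+1}^2\ge\rho\zeta_i^2\sigma_i^2$, we also have
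$$\sum d_i^2\le\frac{gZ_k}{K^2},\qquad Z_k=\sum_{j<k}4^j\prod_{l<j}(\rho\zeta_{\tau+l}^2)^{-2}.$$
Given that $\tau$ exists, $Z_k$ is almost surely finite and its law does not depend on $n$ or $K$. Hence
$$\liminf_n\mathbb P(\Delta_n\ge m_n)\ge1-\mathbb P(\zeta^2<2)^k-\mathbb P(Z_k>K^2).$$
Choosing $k$ and then $K$ large makes the right side arbitrarily close to one. A diagonal choice completes this direction.

#### 6.5.2 Necessity

Suppose the condition fails. Then there are $B>0$, $c\in(0,1)$ and a subsequence along which
$$\mathbb P(M_n\le x)\ge c,\qquad x=B\sqrt g .$$
We work along this subsequence. Since $M_n\ge\rho^2\max_{i<n}\zeta_i^2$, necessarily $x\to\infty$.

Choose, in this order, $\eta\in(0,1)$, an integer $N$, $t\in(0,1/2)$ and an integer $T$ such that
$$16\eta^2B^2\le\frac c8,\qquad \mathbb P\Big(\zeta^2\le\frac2{\rho\eta}\Big)^N\le\frac c8,\qquad \frac{64NtB^2}{\rho}<\frac12,\qquad \frac{32N}{c}(1-\rho t)^T\le\frac\eta2 .$$
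None of them depends on $n$. Put $y=\eta x$, and fix any forecast, regarded as a function of past innovations.

*A modified process.* Let $\xi_i$ be independent copies of $\zeta$ conditioned on $\zeta^2\in[1-2t,1-t]$, independent of $(\zeta_i)$. Let $p>0$ be the probability of the conditioning event. We run (2.1) from the same starting value with innovations $\tilde\zeta_i$, and denote its variances by $\tilde\sigma_i^2$.

A *descent* starts at time $i$ if $\tilde\sigma_i^2>y$, no earlier descent covers $i$, and fewer than $N$ descents have started. It covers the times $i,\dots,i+T-1$. Times not covered by a descent are *free*. Set $\tilde\zeta_i=\xi_i$ during descents and $\tilde\zeta_i=\zeta_i$ at free times.

Whether $i$ is free is determined by $\tilde\zeta_1,\dots,\tilde\zeta_{i-1}$, and at most $NT$ times are not free. So the law of $(\tilde\zeta_i)_{i\le n}$ has density at most $p^{-NT}$ with respect to the law of $(\zeta_i)_{i\le n}$. We show that, on the modified process, the total gain is less than $g$ with probability at least $c/2$.

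*Three events.* Let $E_1$ be the event that $M_n\le x$ and that $\sigma_i^2>y/2$ for at most $N$ indices $i\le n$. If $\sigma_i^2>y/2$ and $\sigma_{i+1}^2\le x$, then $\zeta_i^2\le2/(\rho\eta)$. Conditioning successively at the first $N$ times with $\sigma_i^2>y/2$ gives $\mathbb P(E_1)\ge c-c/8$.

Let $E_2$ be the event that, for every descent, with starting time $s$ say,
$$\prod_{l=s+T}^{i-1}A_l\le\frac{8N}c\qquad\text{for all } s+T\le i\le n .$$
Here the $A_l$ use the original innovations. Each product is a nonnegative supermartingale starting at one, so $\mathbb P(E_2^c)\le c/8$.

Let $E_3$ be the event that the gains of the modified process, summed over free times with $\tilde\sigma_i^2\le y$, total less than $g/2$. These times are predictable. At each of them, $2d_i\tilde\sigma_i^2(\zeta_i^2-1)$ is conditionally centered, with conditional variance at most $8y^2d_i^2$. By (6.2) with $c_1=g/2$ and $c_2=1/(8y^2)$,
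$$\mathbb P(E_3^c)\le16y^2/g=16\eta^2B^2\le c/8 .$$
Thus $E=E_1\cap E_2\cap E_3$ has probability at least $c/2$.

*The path on $E$.* During a descent, $\tilde\sigma_{i+1}^2\le1/\rho+(1-\rho t)\tilde\sigma_i^2$. Suppose a descent starts at $s$ with $\tilde\sigma_s^2\le2x$. Since $x\to\infty$, for large $n$ we have
$$\tilde\sigma_{s+k}^2\le2x(1-\rho t)^k+\frac1{\rho^2t}\le4x(1-\rho t)^k,\qquad 0\le k\le T,\quad s+k\le n. \tag{6.6}$$
After this descent the two processes use the same innovations. So, from time $s+T$ up to and including the start of the next descent, or up to $n$ if there is none,
$$\tilde\sigma_i^2\le\sigma_i^2+\tilde\sigma_{s+T}^2\prod_{l=s+T}^{i-1}A_l\le\sigma_i^2+\frac y2. \tag{6.7}$$
In particular, the next descent also starts from a value at most $2x$. The two processes agree up to the start of the first descent. By induction, (6.6) and (6.7) hold for every descent.

It follows that $\sigma_i^2>y/2$ at the start of each descent. A free time with $\tilde\sigma_i^2>y$ could occur only after $N$ descents. By (6.7) it would give an $(N+1)$st index with $\sigma_i^2>y/2$, which $E_1$ excludes. Hence all free times are counted in $E_3$, and their total gain is less than $g/2$.

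During a descent, the gain is at most $\tilde\sigma_i^4(\xi_i^2-1)^2\le4t^2\tilde\sigma_i^4$, whatever the forecast. By (6.6), all descents together contribute at most
$$64Nt^2x^2\sum_{k\ge0}(1-\rho t)^{2k}\le\frac{64NtB^2}{\rho}\,g<\frac g2 .$$
So the total gain is less than $g$ on $E$. The density bound now gives
$$\mathbb P(\Delta_n<m_n)\ge p^{NT}c/2$$
for every forecast and all large $n$ in the subsequence. Thus $m_n$ is not attainable. ∎

### 6.6 Proof of Theorem 5

We first record a consequence of the standard exponential tilting argument.

**Claim 4.** *Let $\gamma<1/\kappa(u_0)$, and let $\mathcal U$ be a neighborhood of $u_0$ in $[0,1]$. The number of indices $i$ with $i/n\in\mathcal U$ and $\sigma_i^2\ge n^\gamma$ tends to infinity in probability.*

*Proof.* Put $B_i=a(u_0)\zeta_i^2+b(u_0)$, $\kappa=\kappa(u_0)$ and $\theta=\mathbb E(B_1^\kappa\log B_1)$. Strict convexity of $s\mapsto\mathbb EB_1^s$ gives $\theta>0$. Choose $\eta\in(0,1/2)$ with $(1-\eta)(1-2\eta)>\gamma\kappa$. The weak law of large numbers, under the measure with density $\prod_{i\le k}B_i^\kappa$, gives for large $k$
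$$\mathbb P\Big(\prod_{i\le k}B_i\ge e^{k\theta(1-\eta)}\Big)\ge\tfrac12e^{-\kappa k\theta(1+\eta)} .$$

Shrink $\mathcal U$ to an interval on which $A_i\ge e^{-\eta\theta}B_i$, and take $k=\lfloor(1-\eta)\log n/(\kappa\theta)\rfloor$. The indices with $i/n\in\mathcal U$ contain of order $n/\log n$ disjoint blocks of length $k$. Independently, and with probability at least $n^{\eta^2-1}/2$, each block satisfies
$$\prod A_i\ge e^{k\theta(1-2\eta)}\ge n^\gamma/\rho$$
for large $n$. The variance just after such a block is at least $n^\gamma$. The number of these blocks tends to infinity in probability. ∎

*Part (i).* For $0<s<\kappa_*$ we have $\max_u\mathbb E\{a(u)\zeta^2+b(u)\}^s<1$. By Minkowski's inequality if $s\ge1$, and by subadditivity if $s<1$, the moments $\mathbb E\sigma_i^{2s}$ are uniformly bounded. So $M_n=O_P(n^{1/s})$. Together with Claim 4, this gives $\log M_n/\log n\to1/\kappa_*$ in probability. Theorem 4 now gives the statement about $n^r$. It also shows that every constant margin is attainable when $\kappa_*<2$.

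Suppose instead that $3a^2+2ab+b^2\le1$ everywhere. Then $(a+b)^2\le1-2\rho^2$, so $\mathbb E\sigma_i^2\le C$. Moreover,
$$\mathbb E(\sigma_{i+1}^4\mid\mathcal F_{i-1})\le\sigma_i^4+2\mu_i\sigma_i^2+\mu_i^2 .$$
Stopping when $\sigma_i^2$ first exceeds $x$ gives $x^2\,\mathbb P(M_n>x)\le Cn$. Thus $M_n^2=O_P(n)$, and Theorem 4 excludes every constant margin.

*Part (ii).* Necessity follows from Theorem 4 and $M_n=O_P(n)$. For sufficiency we square the recursion $\sigma_{i+1}^2=\sigma_i^2+\mu_i+a_i\varepsilon_i$, as is done in unit root regression (Phillips, 1987). This gives
$$-2\sigma_i^2\varepsilon_i=a_i^{-1}\big\{(\mu_i+a_i\varepsilon_i)^2+2\mu_i\sigma_i^2-(\sigma_{i+1}^4-\sigma_i^4)\big\}.$$
By summation by parts and Claims 1 and 2,
$$\sum a_i^{-1}(\sigma_{i+1}^4-\sigma_i^4)\le C\Big(\sigma_{n+1}^4+n^{-\iota}\sum\sigma_i^4\Big)=o_P(n^2).$$
Also $(\mu_i+a_i\varepsilon_i)^2\ge\rho^2\varepsilon_i^2/2-\rho^{-2}$. With $d_i=-\lambda_n\sigma_i^2$ and $\lambda_n\to0$, we obtain
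$$\frac{\Delta_n}{n\lambda_n}=\frac1{n^2}\Big(-2\sum\sigma_i^2\varepsilon_i-\lambda_n\sum\sigma_i^4\Big)\ge\frac{\rho^2}{2n^2}\sum\varepsilon_i^2-o_P(1).$$
By Claim 2 the right side is bounded away from zero in probability. Since $m_n/(n\lambda_n)=\lambda_n\to0$, we conclude that $\mathbb P(\Delta_n\ge m_n)\to1$. ∎

### 6.7 Proof of Theorem 6

We have $V_i\ge v>1$. If $I_i=1$, then $\sigma_i^4\ge V_i^{2\gamma}>V_i$, so $h_i>0$. Put $s=2-2\gamma\in(0,1)$. From (3.2),
$$2d_i\varepsilon_i=2(v+V_i-V_{i+1}),\qquad d_i^2\le I_iV_i^s .$$
Therefore
$$\Delta_n\ge2v-\frac{2V_{n+1}}n-\frac1n\sum_{i\le n}I_iV_i^s. \tag{6.8}$$

*Bounding the sum.* For $0<t<1$ let $q_t=\mathbb E|\zeta|^{2t}<1$. Subadditivity gives $V_{i+1}^t\le v^t+V_i^t+I_iV_i^t(|\zeta_i|^{2t}-1)$. Summing over $i$,
$$(1-q_t)\sum I_iV_i^t\le(n+1)v^t+\sum I_iV_i^t(|\zeta_i|^{2t}-q_t). \tag{6.9}$$
Taking expectations shows that $\sum\mathbb E(I_iV_i^t)=O(n)$ for each such $t$. Now take $t=s$, and choose $r\in(1,2]$ with $rs<1$. By (6.1), the martingale in (6.9) has $r$th absolute moment $O(n)$, so it is $o_P(n)$. Hence
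$$\frac1n\sum I_iV_i^s\le\frac{v^s}{1-q_s}+o_P(1).$$

*Bounding the terminal value.* The sequence $V_i$ is a nonnegative submartingale with $\mathbb EV_i=iv$, so $\max_{i\le n+1}V_i=O_P(n)$. Fix $\eta\in(0,1)$ and put $j=\lceil(1-\eta)n\rceil$. Apply Claim 4 at $u_0=1$, with an exponent strictly between $\gamma$ and $1/\kappa(1)$. It shows that $N_n=\sum_{i=j}^nI_i\to\infty$ in probability.

Iterating (3.2) gives
$$V_{n+1}=V_j\prod_{i=j}^n\zeta_i^{2I_i}+v\sum_{l=j}^n\prod_{i=l+1}^n\zeta_i^{2I_i}.$$
Since $I_i$ is predictable, $\prod_{i=j}^n(|\zeta_i|/q_{1/2})^{I_i}$ has mean one. The first term is therefore $O_P(n)\,q_{1/2}^{2N_n}=o_P(n)$. The second term has mean at most $v(\eta n+1)$. As $\eta$ is arbitrary, $V_{n+1}=o_P(n)$. Substituting both bounds in (6.8) completes the proof. ∎
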